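# Selection for Caution: How a Crowd of Mistaken Traders Learns the Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a prediction market in which traders with fixed beliefs bet on independent repetitions of a binary event. There are finitely many beliefs, all of them wrong, with some on each side of the truth. Each is held by a possibly infinite population of traders who differ in how much they risk. Strategies belong to a smooth class that includes fractional Kelly betting and constant relative risk aversion (CRRA) of at least one. We show that the time-averaged squared pricing error vanishes if and only if both sides contain arbitrarily cautious traders. We also give a necessary and sufficient condition for the price itself to converge to the truth almost surely. Under that condition, the cumulative squared error is asymptotic to an explicit deterministic function of time and initial wealth. No initial wealth distribution makes it $o(\sqrt{t\log\log t})$, and we find the best constant. For fractional Kelly traders with uniformly distributed fractions, the pricing error is asymptotically normal and of order $(\log t/t)^{1/4}$. In that case the nearest belief on each side of the truth ends up with exactly half of the wealth, whichever of the two is more accurate.

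## Introduction

A prediction market can improve its forecast even if no participant ever changes his mind, because settling bets moves wealth, and hence influence, between opinions. Kets, Pennock, Sethi, and Shah (2014) observed that the outcome depends on the size of the bets. Among Kelly bettors, the most accurate trader takes everything and the price inherits his error. Among bettors who risk a small fraction $c$ of the Kelly amount, opposing opinions coexist and the price stays near the true probability. Kets et al. conjectured that the expected long-run price becomes correct as $c\to0$.

In that statement, caution is imposed from outside, and the limit is taken across different markets. Yet bet sizes are exposed to selection just as beliefs are. Suppose that each opinion is held by traders with many attitudes to risk. Does a single market select the caution that it needs? If so, how fast does it learn, and who is left with the money?

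We answer these questions for finitely many beliefs that lie on both sides of the true probability $p^*$, none of them equal to it, and for a smooth class of strategies. From the initial wealth distribution we construct a deterministic function $\Gamma(t)$. The cumulative squared pricing error is almost surely of order $\Gamma(t)$ (Theorem 1). The price converges to $p^*$ if and only if $\Gamma(t)=o(t/\log t)$ (Theorem 2), and in that case the ratio of the error to $\Gamma(t)$ tends to one (Theorem 3). The best achievable rate is given by a law of the iterated logarithm (Theorem 4). When the wealth of the most cautious traders follows a power law, and barring ties, we also find the limiting wealth shares and a central limit theorem for the price (Theorem 5).

Consider the main example of Kets et al., with beliefs $0.3$ and $0.8$ and $p^*=0.6$, and spread the initial wealth of each belief uniformly over Kelly fractions in $(0,1]$. The price then converges to $0.6$ almost surely, with cumulative squared error asymptotic to $0.24^{3/2}\sqrt{t\log t}$. Every individual trader's wealth decays exponentially, as money passes to ever more cautious holders of the same two opinions. The wealth shares of the opinions converge to $1/2$ and $1/2$. Wealth-weighted averaging of beliefs would have required $0.4$ and $0.6$.

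This paper belongs to the literature on market selection that includes Kelly (1956), Blume and Easley (1992), and Beygelzimer, Langford, and Pennock (2012). Bottazzi and Giachini (2017; 2019) analyze the market of Kets et al. For two fractional Kelly traders they obtain survival conditions and a diffusion approximation, and they show that the price generically does not converge to the truth. Dindo and Massari (2020) show that prices approach the truth as the weight that agents place on their own beliefs is sent to zero, which is again a limit across economies. Massari (2019) finds that risk attitudes affect survival among a continuum of traders, and obtains efficient prices when accurate beliefs are present in the population. Here the price converges in one fixed economy in which every belief is bounded away from the truth.

The closest technical work is in online learning. Up to a rescaling, a market of fractional Kelly traders with a distribution of fractions runs the iProd algorithm of Koolen and van Erven (2015) on the linearized log loss. Their regret bounds give upper bounds of order $\sqrt{t\log t}$ and $\sqrt{t\log\log t}$ for particular priors, and our upper bound in Proposition 4 is their potential argument. To our knowledge, the matching lower bounds, the exact almost sure asymptotics, the criterion for convergence of the price, and the limiting wealth shares and fluctuations are new, both for markets and for iProd. The function $\Gamma$ is built from the mixture boundaries of Robbins and Siegmund (1970). We also use standard ideas from stochastic approximation (Chung 1954; Benaïm 1999), although here the step sizes are generated by the market and must first be determined.

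## Preliminaries

The outcomes $X_1,X_2,\dots$ are independent Bernoulli trials with success probability $p^*$. Let $v=p^*(1-p^*)$, and let $\mathcal F_t$ be generated by the first $t$ outcomes. There are $n$ *types*, and type $i$ has a fixed belief $p_i\in(0,1)$ with $p_i\ne p^*$. The types form two *camps*, the optimists $\mathcal O=\{i:p_i>p^*\}$ and the pessimists $\mathcal P=\{i:p_i<p^*\}$. Both camps are assumed nonempty. Let $I=[\min_i p_i,\max_i p_i]$.

A trader of type $i$ has a *boldness* $c\in(0,1]$. At price $q$ he buys $c\,g_i(c,q)$ contracts per unit of wealth, where a negative number is a sale. Each contract pays the outcome $X$. We assume the following throughout.

1. The function $g_i$ is twice continuously differentiable on $[0,1]\times I$.
2. On this set $\partial_qg_i<0$, and $g_i(c,p_i)=0$. That is, demand falls with the price and vanishes at the trader's belief.
3. On this set $1+c\,g_i(c,q)(X-q)>0$ for $X\in\{0,1\}$. That is, nobody risks everything.

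Fractional Kelly betting with fraction $c$ is the case
$$g_i(c,q)=\frac{p_i}{q}-\frac{1-p_i}{1-q}.$$
CRRA betting with risk aversion $\eta=1/c$ is the case
$$g_i(c,q)=\frac{(\Lambda-1)/c}{1+q(\Lambda-1)},\qquad \Lambda=\left(\frac{p_i(1-q)}{q(1-p_i)}\right)^{c}.$$
The latter extends smoothly to $g_i(0,q)=\operatorname{logit}p_i-\operatorname{logit}q$. Its derivative in $q$ has the sign of $-\Lambda/(q(1-q))-(\Lambda-1)^2/c$. Both families satisfy our conditions.

For the analysis we index traders by their *stake* $z=c\,|g_i(0,p^*)|$, and write $u_i(z,q)$ for $c\,g_i(c,q)$. This is only a change of units. Then $u_i(z,q)=zh_i(q)+O(z^2)$, where $h_i(q)=g_i(0,q)/|g_i(0,p^*)|$. Put
$$\sigma_i=h_i(p^*),\qquad s_i=-h_i'(p^*)>0.$$
Thus $\sigma_i$ is $1$ for optimists and $-1$ for pessimists, and $s_i$ measures the sensitivity of demand to the price.

Fix a closed interval $J$ that has $p^*$ in its interior and contains no belief. The letters $C$ and $\kappa$ denote positive constants that may change from line to line and do not depend on initial wealth. By compactness,
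$$|u_i|,\ |\partial_q^2u_i|\le Cz,\qquad \kappa z\le-\partial_qu_i\le Cz,\qquad \kappa\le 1+u_i\cdot(X-q)\le C, \tag{1}$$
and $\sigma_iu_i(z,q)\ge\kappa z$ for $q\in J$.

After $t$ outcomes, the wealth of type $i$ is a measure $W_i^t$ on positive stakes, with total mass $w_i^t$. The initial measures $\pi_i=W_i^0$ are nonzero and have total mass one. They are otherwise arbitrary, and finitely many atoms give a market with finitely many traders. The price $q_t$ and the next wealth distribution are determined by
$$\sum_i\int u_i(z,q_t)\,dW_i^t=0,\qquad dW_i^{t+1}=\bigl(1+u_i(z,q_t)(X_{t+1}-q_t)\bigr)\,dW_i^t. \tag{2}$$
Condition 2 gives a unique clearing price in $I$, and total wealth remains one. The pricing error and the cumulative squared error are
$$e_t=q_t-p^*,\qquad R_t=\sum_{l<t}e_l^2.$$

We call the crowd *cautious* if each camp contains a type $i$ with $\pi_i((0,z])>0$ for every $z>0$. Finally, let
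$$\Phi_i(S,t)=\int e^{zS-z^2vt/2}\,d\pi_i(z).$$
Let $B_i(t)$ be the unique solution $S$ of $\Phi_i(S,t)=1$, which is the Robbins–Siegmund boundary of $\pi_i$. Define
$$\Gamma(t)=\min_{i\in\mathcal O,\ j\in\mathcal P}\ \frac{B_i(t)+B_j(t)}{s_i+s_j}.$$

**Proposition 1.** *The functions $B_i$ and $\Gamma$ are positive, increasing and concave on $[0,\infty)$. Moreover, $\Gamma(t)/\sqrt t\to\infty$, and $\Gamma(t)/t$ has a finite limit that is zero if and only if the crowd is cautious.*

*Proof.* The function $\Phi_i$ increases from $0$ to $\infty$ in $S$, decreases in $t$, and satisfies $\Phi_i(0,t)<1$. It is jointly convex, so the set $\{(S,t):S\le B_i(t)\}$ is convex. This proves the first claim.

For fixed $K$, the integrand of $\Phi_i(K\sqrt t,t)$ is at most $e^{K^2/(2v)}$ and tends to zero pointwise. Hence $B_i(t)/\sqrt t\to\infty$. Let $\underline z_i$ be the infimum of the support of $\pi_i$. Then $\Phi_i(bt,t)$ is below $1$ if $b\le v\underline z_i/2$, and tends to infinity otherwise. Hence $B_i(t)/t\to v\underline z_i/2$. □

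In particular, $B_i(\lambda t)\le\lambda B_i(t)$ for $\lambda\ge1$, and $B_i(\lambda t)\ge\lambda B_i(t)$ for $0\le\lambda\le1$. The same holds for $\Gamma$.

## Theoretical Results

We first relate price movements to the stakes of the traders who currently hold the wealth. We then describe how wealth is distributed over stakes, and combine the two.

### Price Movements

The *activity* of type $i$ is $\int z\,dW_i^t$. Define
$$A_t=\sum_i\int z\,dW_i^t,\qquad \rho_t=\frac1{A_t}\sum_i\int z^2\,dW_i^t,\qquad \gamma_t=\frac{\sum_i\int u_i(z,q_t)^2\,dW_i^t}{-\sum_i\int\partial_qu_i(z,q_t)\,dW_i^t}.$$
Thus $A_t$ is total activity and $\rho_t$ is the activity-weighted mean stake. The next result shows that $\gamma_t$ is the market's learning rate.

**Proposition 2.** *We have $0<\gamma_t\le C\rho_t$ and*
$$q_{t+1}-q_t=\gamma_t(X_{t+1}-q_t)(1+\theta_{t+1}),\qquad |\theta_{t+1}|\le C\rho_t,\quad \kappa\le1+\theta_{t+1}\le C.$$
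*If $q_t\in J$, then $\gamma_t\ge\kappa\rho_t$ and each camp has activity at least $\kappa A_t$.*

*Proof.* Let $H$ be the denominator of $\gamma_t$. By (1), $\kappa A_t\le H\le CA_t$, so $\gamma_t\le C\rho_t$.

Let $F(q)=\sum_i\int u_i(z,q)\,dW_i^{t+1}$. By (2), $F(q_{t+1})=0$ and $F(q_t)=H\gamma_t(X_{t+1}-q_t)$. The mean value theorem gives the stated formula with $1+\theta_{t+1}=-H/F'(\tilde q)$, for some $\tilde q$ between the two prices. By (1), $\kappa A_t\le-F'\le CA_t$. This bounds $1+\theta_{t+1}$ and shows that $|q_{t+1}-q_t|\le C\rho_t$. Using (1) again,
$$|F'(\tilde q)+H|\le C\rho_tA_t+CA_t|q_{t+1}-q_t|\le C\rho_tA_t,$$
which bounds $|\theta_{t+1}|$.

If $q_t\in J$, then $\kappa z\le\sigma_iu_i\le Cz$. This gives $\gamma_t\ge\kappa\rho_t$. Together with market clearing, it also shows that the activities of the two camps are within a constant factor of each other. □

The learning rate cannot become small until cautious traders have had time to become rich.

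**Proposition 3.** *There is a deterministic $t_0$ such that $A_t\ge1/(2t)$ for all $t\ge t_0$. If also $q_t\in J$, then*
$$\Gamma(T)\le C(t+\rho_tT)\qquad\text{for every }T\ge0.$$

*Proof.* By (1), $dW_i^t\le e^{Czt}d\pi_i$. Hence traders with $z\le1/t$ hold wealth at most $e^C\sum_i\pi_i((0,1/t])$, which is eventually below $1/2$. This proves the first claim.

By Markov's inequality, stakes above $K\rho_t$ account for activity at most $A_t/K$. Take $K$ to be a large constant. By Proposition 2, each camp then contains a type $i$ with $\int_{z\le K\rho_t}z\,dW_i^t\ge\kappa/t$. Put $y=t/\kappa$ and $S=Ct+y+K\rho_tvT/2$. Since $e^{zy}\ge zy$,
$$\Phi_i(S,T)\ge\int_{z\le K\rho_t}e^{zy}e^{Czt}\,d\pi_i\ge y\int_{z\le K\rho_t}z\,dW_i^t\ge1.$$
Thus $B_i(T)\le S$ for one type in each camp. □

### Trader Wealth

Define the *score* of type $i$ by
$$S_i(t)=\sum_{l<t}h_i(q_l)(X_{l+1}-q_l).$$
Taylor's theorem gives
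$$\log\bigl(1+u_i(z,q)(X-q)\bigr)=zh_i(q)(X-q)-z^2\psi_i(z,q,X),$$
where $\psi_i$ is continuous on its compact domain, which includes $z=0$. The growth factor $f_i^t=dW_i^t/d\pi_i$ is therefore
$$f_i^t(z)=\exp\Bigl(zS_i(t)-z^2\sum_{l<t}\psi_i(z,q_l,X_{l+1})\Bigr). \tag{3}$$

We also have $S_i=\sigma_iM+G_i+N_i$, where
$$M(t)=\sum_{l<t}(X_{l+1}-q_l),\qquad G_i(t)=\sum_{l<t}(\sigma_i-h_i(q_l))\,e_l,$$
$$N_i(t)=\sum_{l<t}(h_i(q_l)-\sigma_i)(X_{l+1}-p^*).$$
The derivative $h_i'$ is continuous and negative on $I$. Hence, for $i\in\mathcal O$ and $j\in\mathcal P$,
$$S_i+S_j=G_i+G_j+N_i+N_j,\qquad \kappa R_t\le G_i(t),\,G_j(t)\le CR_t. \tag{4}$$
In words, a cautious optimist and a cautious pessimist jointly profit from mispricing in either direction.

**Proposition 4.** *For every $t$, $\mathbb E[R_t]\le C\Gamma(t)$. Almost surely, for every type $k$ we have $N_k(t)=o(\Gamma(t))$, and $R_t,\,|S_k(t)|\le C\Gamma(t)$ for all large $t$.*

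*Proof.* Since $\psi_k$ is bounded, (3) gives $\Phi_k(S_k(t),Ct)\le w_k^t\le1$ for some $C\ge1$. Hence $S_k(t)\le B_k(Ct)\le CB_k(t)$. For a pair $(i,j)$ attaining $\Gamma(t)$, we get $S_i(t),S_j(t)\le C\Gamma(t)$. By (4),
$$\kappa R_t\le C\Gamma(t)-N_i(t)-N_j(t). \tag{5}$$
The pair is deterministic and each $N_k$ is a martingale, so taking expectations proves the first claim.

The predictable quadratic variation of $N_k$ is at most $CR_t$. A square-integrable martingale almost surely either converges or is of smaller order than this variation. So for every $\varepsilon>0$ we have $|N_k(t)|\le\varepsilon R_t+O(1)$. Since $\Gamma\to\infty$, (5) gives $R_t\le C\Gamma(t)$ for large $t$, and then $N_k=o(\Gamma)$.

Finally, $M\le S_i-N_i$ and $-M\le S_j-N_j$, so $|M|\le C\Gamma$ eventually. This bounds every $|S_k|$. □

**Proposition 5.** *Suppose that the crowd is cautious. There are continuous positive functions $\bar\psi_i$ with $\bar\psi_i(0)=v/2$ such that, almost surely and uniformly in $z$,*
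$$f_i^t(z)=\exp\bigl(zS_i(t)-z^2t\,(\bar\psi_i(z)+o(1))\bigr). \tag{6}$$
*Moreover, the following hold almost surely.*

1. *For every $\varepsilon\in(0,1)$ there is $b>0$ such that, for all large $t$ and all $z$,*
$$e^{zS_i(t)-(1+\varepsilon)z^2vt/2}-e^{-bt}\le f_i^t(z)\le e^{zS_i(t)-(1-\varepsilon)z^2vt/2}+e^{-bt}.$$
2. *Let $\zeta_t=C\bigl(\Gamma(t)/t+\sqrt{(\log t)/t}\bigr)$ with $C$ large. For all large $t$, we have $f_i^t(z)\le t^{-3}$ whenever $z\ge\zeta_t$, and $\rho_t\le2\zeta_t$.*
3. *$A_t\Gamma(t)\to\infty$.*

*Proof.* Let $\bar\psi_i(z)=\mathbb E[\psi_i(z,p^*,X_1)]$, so that
$$z^2\bar\psi_i(z)=-\mathbb E\log\bigl(1+u_i(z,p^*)(X_1-p^*)\bigr).$$
For $z>0$ this is positive by Jensen's inequality, because $u_i(z,p^*)\ne0$. Expanding at $z=0$ gives $\bar\psi_i(0)=v/2$.

By Propositions 1 and 4, $R_t=o(t)$. Hence the fraction of periods in which the price lies outside any given neighborhood of $p^*$ tends to zero. By uniform continuity, replacing $q_l$ by $p^*$ changes the sum in (3) by $o(t)$, uniformly in $z$. The strong law for the frequency of successes now gives (6).

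For part 1, choose $z_0>0$ such that $|\bar\psi_i-v/2|\le\varepsilon v/4$ on $[0,z_0]$. For $z\le z_0$ the bounds follow from (6). For $z>z_0$, both $f_i^t(z)$ and the two exponentials involving $S_i$ are uniformly exponentially small, because $S_i(t)=o(t)$.

For the other parts, (6) and Proposition 4 give $f_i^t(z)\le\exp(Cz\Gamma(t)-\kappa z^2t)$ for large $t$. This is at most $t^{-3}$ when $z\ge\zeta_t$. Since $A_t\ge1/(2t)$, it follows that $\rho_t\le\zeta_t+Ct^{-2}\le2\zeta_t$.

Finally, fix $K$. Traders with $z\le K/\Gamma(t)$ have growth factor at most $e^{CK}$, and their initial wealth tends to zero. The other traders therefore hold wealth $1-o(1)$, so $\liminf A_t\Gamma(t)\ge K$. □

The next result is the main step. No score can appreciably exceed its boundary, because wealth is finite. Some score in *each* camp must nearly reach its boundary, because every contract needs both a buyer and a seller.

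**Proposition 6.** *Suppose that the crowd is cautious. Almost surely, as $t\to\infty$ along the periods with $q_t\in J$,*

1. *$S_i(t)\le(1+o(1))B_i(t)$ for every type $i$, and*
2. *each camp contains a type $i=i(t)$ with $S_i(t)\ge B_i(t)-o(\Gamma(t))$.*

*Proof.* Fix $\varepsilon\in(0,1/2]$. By Propositions 2 and 3, each camp has activity, and hence wealth, at least $\kappa/t$. By part 1 of Proposition 5, for large $t$,
$$\Phi_i\bigl(S_i(t),(1+\varepsilon)t\bigr)\le w_i^t+e^{-bt}\le1-\kappa/t+e^{-bt}\le1.$$
Thus $S_i(t)\le B_i((1+\varepsilon)t)\le(1+\varepsilon)B_i(t)$, which proves part 1.

In a given camp, choose a type $i$ with activity at least $\kappa A_t$, and put $y=2/(\kappa A_t)$. By part 3 of Proposition 5, $y=o(\Gamma(t))$. Using $e^{zy}\ge zy$ and part 1 of Proposition 5, for large $t$,
$$\Phi_i\bigl(S_i(t)+y,(1-\varepsilon)t\bigr)\ge y\int z\,\bigl(f_i^t(z)-e^{-bt}\bigr)\,d\pi_i\ge y\,(\kappa A_t-Ce^{-bt})\ge1.$$
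Thus $(1-\varepsilon)B_i(t)\le S_i(t)+y$. By Proposition 4, this implies $B_i(t)\le C\Gamma(t)$. Therefore $S_i(t)\ge B_i(t)-C\varepsilon\Gamma(t)-o(\Gamma(t))$, and $\varepsilon$ was arbitrary. □

### Accuracy of the Price

**Theorem 1.** *For every initial wealth distribution, almost surely,*
$$0<\liminf_{t\to\infty}\frac{R_t}{\Gamma(t)}\le\limsup_{t\to\infty}\frac{R_t}{\Gamma(t)}<\infty.$$
*In particular, $R_t/t\to0$ almost surely if the crowd is cautious, and $\liminf R_t/t>0$ otherwise.*

*Proof.* The upper bound is in Proposition 4.

Suppose first that the crowd is not cautious, so that $\Gamma(T)/T$ has a positive limit. Dividing by $T$ in Proposition 3 and letting $T\to\infty$ shows that $\rho_t$ is bounded away from zero over all $t\ge t_0$ with $q_t\in J$. By Proposition 2, so is $|q_{t+1}-q_t|$. When $q_t\notin J$, it is $|e_t|$ that is bounded away from zero. Hence $e_t^2+e_{t+1}^2$ is bounded away from zero for all $t\ge t_0$, and $R_t$ grows linearly.

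Now suppose that the crowd is cautious. When $q_t\in J$, take the optimist $i$ and the pessimist $j$ from part 2 of Proposition 6. By (4) and Proposition 4,
$$\kappa\Gamma(t)\le B_i(t)+B_j(t)\le CR_t+o(\Gamma(t)).$$
Since $R_t=o(t)$, for all large $t$ the interval $[t/2,t]$ contains a period $t'$ with $q_{t'}\in J$. Hence $R_t\ge R_{t'}\ge\kappa\Gamma(t/2)\ge\kappa\Gamma(t)/2$. □

Caution thus makes the price correct most of the time. It takes slightly more to rule out recurring episodes of mispricing.

**Theorem 2.** *If $\Gamma(t)=o(t/\log t)$, then $q_t\to p^*$ almost surely. Otherwise, the probability that $q_t\to p^*$ is zero.*

*Proof.* Suppose that $\Gamma(t)=o(t/\log t)$. The crowd is then cautious, and part 2 of Proposition 5 gives $\rho_t\log t\to0$ almost surely.

Fix $\varepsilon\in(0,1)$. For a large power of two $T$, put $\lambda=3(\log T)/\varepsilon$ and $d=\kappa_0\varepsilon/\lambda$, where $\kappa_0$ is a small constant. Suppose that $e_t\ge\varepsilon$ and $\rho_t\le d$. By Proposition 2, the increment $\Delta=e_{t+1}-e_t$ satisfies
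$$|\Delta|\le C\gamma_t,\qquad \mathbb E[\Delta\mid\mathcal F_t]\le-\gamma_t(\varepsilon-Cd)\le-\gamma_t\varepsilon/2.$$
Also $\lambda\gamma_t\le C\kappa_0\varepsilon$. So if $\kappa_0$ is small enough, then $\lambda|\Delta|\le1$ and
$$\mathbb E[e^{\lambda\Delta}\mid\mathcal F_t]\le1-\lambda\gamma_t\varepsilon/2+C\lambda^2\gamma_t^2\le1.$$

For each starting time $m$, the process $e^{\lambda(e_t-e_m)}$, stopped when first $e_t<\varepsilon$ or $\rho_t>d$, is therefore a nonnegative supermartingale. It reaches $e^{\lambda\varepsilon}=T^3$ with probability at most $T^{-3}$. By a union bound and the Borel–Cantelli lemma, almost surely for all large $T$ this happens for no $m\in[T,4T]$.

Almost surely for all large $T$, we also have $\rho_t\le d$ and $|e_{t+1}-e_t|<\varepsilon$ throughout $[T,4T]$. Since $R_t=o(t)$, some period in $[T,2T)$ has error below $\varepsilon$. Suppose that $e_t\ge3\varepsilon$ for some $t\in[2T,4T]$, and let $m-1$ be the last earlier period with error below $\varepsilon$. Then $m\in[T,4T]$ and $e_m<2\varepsilon$, so the process started at $m$ reaches $T^3$. This is a contradiction. Hence $\limsup e_t\le3\varepsilon$. The same argument applies to $-e_t$, which proves convergence.

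Conversely, suppose that $\Gamma(T)\ge bT/\log T$ for some $b>0$ along a sequence $T_k\ge2^k$. Let $T$ be a large member of this sequence. By Proposition 3, $\rho_t\ge\kappa b/\log T$ whenever $t\in[\sqrt T/2,\sqrt T]$ and $q_t\in J$. By Proposition 2, a success following such a period raises the price by at least $\kappa b/\log T$.

Let $\ell=\lfloor\log T/(4\log(1/p^*))\rfloor$. A block of $\ell$ outcomes consists entirely of successes with probability at least $T^{-1/4}$. Dividing $[\sqrt T/2,\sqrt T]$ into disjoint blocks shows that it contains such a run, except with probability at most $\exp(-\kappa T^{1/4}/\ell)$. So almost surely it contains one for all large $k$. If $q_t\to p^*$, the price eventually stays in $J$, and each of these runs raises it by at least $\kappa b\ell/\log T$. This is bounded away from zero, which contradicts convergence. □

Cautious crowds of the second kind exist. Suppose that $\pi_i((0,z])=\exp(-e^{1/z})$ for all types and all small $z$, and let $S=vt/(4\log t)$. The integrand of $\Phi_i(S,t)$ exceeds one only when $z<1/(2\log t)$. There it is at most $e^t$, and this set has mass $e^{-t^2}$. Since $w_i^0<1$, we get $B_i(t)\ge vt/(4\log t)$ for large $t$.

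When the price does converge, its cumulative error is deterministic to first order.

**Theorem 3.** *If $\Gamma(t)=o(t/\log t)$, then $R_t/\Gamma(t)\to1$ almost surely.*

*Proof.* By Theorems 1 and 2, $R_t\to\infty$ and $e_t\to0$. Hence $G_i(t)=(s_i+o(1))R_t$. By (4) and Proposition 4, for all $i\in\mathcal O$ and $j\in\mathcal P$,
$$S_i(t)+S_j(t)=(s_i+s_j)R_t+o(\Gamma(t)). \tag{7}$$
The price eventually stays in $J$, so Proposition 6 applies to all large $t$. Applying part 1 to a pair that attains $\Gamma(t)$ gives $R_t\le(1+o(1))\Gamma(t)$. For the pair supplied by part 2,
$$(s_i+s_j)R_t\ge B_i(t)+B_j(t)-o(\Gamma(t))\ge(s_i+s_j-o(1))\,\Gamma(t).\qquad\square$$

### The Fastest Crowd

We can now optimize over initial wealth, with a single distribution serving for all horizons. Let $\bar s=\max_{i\in\mathcal O}s_i+\max_{j\in\mathcal P}s_j$. The density in the next theorem, and its connection with the iterated logarithm, are due to Robbins and Siegmund (1970).

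**Theorem 4.** *For every initial wealth distribution, almost surely,*
$$\limsup_{t\to\infty}\frac{R_t}{\sqrt{t\log\log t}}\ge\frac{2\sqrt{2v}}{\bar s}.$$
*Equality holds if, near zero, every $\pi_i$ has a density bounded below by a positive multiple of*
$$\frac1{z\,\log(1/z)\,(\log\log(1/z))^2}.$$

*Proof.* If $\Gamma(t)$ is not $o(t/\log t)$, the upper limit is infinite by Theorem 1. Otherwise, Theorem 3 lets us replace $R_t$ by $\Gamma(t)$.

Let $Y_t$ be a random walk with independent $\mathcal N(0,v)$ steps. Then $\Phi_i(Y_t,t)$ is a nonnegative martingale, so it converges. The contribution of stakes $z>\varepsilon$ tends to zero, because $Y_t/t\to0$. By Fatou's lemma, the limit has expectation at most $\pi_i((0,\varepsilon])$ for every $\varepsilon>0$, so it is zero. Hence eventually $Y_t<\min_iB_i(t)\le\bar s\,\Gamma(t)/2$. The law of the iterated logarithm, $\limsup Y_t/\sqrt{2vt\log\log t}=1$, gives the inequality.

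For equality, fix $b>1$, and let $L=\log\log t$, $d=\sqrt{2L/(vt)}$ and $S=b\sqrt{2vtL}$. On $[d,bd]$ the integrand of $\Phi_i(S,t)$ is at least $e^{(2b-1)L}$. This interval has mass at least a positive multiple of $e^{-L}L^{-2}$. So $\Phi_i(S,t)\to\infty$, and eventually $B_i(t)\le b\sqrt{2vtL}$ for every $i$. Now apply Theorem 3 and let $b\downarrow1$. □

The condition on the density is unaffected by rescaling $z$. The same crowd is therefore optimal for every $p^*$ that satisfies our assumptions.

### Limiting Wealth and Price Fluctuations

Let $\delta_t=\sqrt{(\log t)/(vt)}$.

**Theorem 5.** *Suppose that for every type, $\pi_k((0,z])/z^{a_k}$ has a finite positive limit as $z\to0$, where $a_k>0$. Let*
$$\Theta=\min_{i\in\mathcal O,\ j\in\mathcal P}\frac{\sqrt{a_i}+\sqrt{a_j}}{s_i+s_j}.$$
*Then almost surely $q_t\to p^*$ and $R_t\sim\Theta\sqrt{vt\log t}$. If a unique pair $(i,j)$ attains the minimum, then*

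1. *almost surely, $w_k^t\to0$ for $k\notin\{i,j\}$, while*
$$w_i^t\to\frac{\sqrt{a_j}}{\sqrt{a_i}+\sqrt{a_j}},\qquad w_j^t\to\frac{\sqrt{a_i}}{\sqrt{a_i}+\sqrt{a_j}};$$
2. *almost surely, $W_k^t\bigl(\{z:|z/\delta_t-\sqrt{a_k}|>\varepsilon\}\bigr)\to0$ for $k\in\{i,j\}$ and every $\varepsilon>0$; and*
3. *$(q_t-p^*)/\sqrt{\Theta v\delta_t/2}$ converges in distribution to a standard normal.*

*Proof.* Write $z=y\delta_t$. If $S=b\sqrt{vt\log t}$, the integrand of $\Phi_k(S,t)$ is $t^{by-y^2/2}$. Every fixed bounded interval of positive values of $y$ with nonempty interior has $\pi_k$-mass $t^{-a_k/2+o(1)}$. If $b>\sqrt{a_k}$, a small interval around $y=b$ shows that $\Phi_k\to\infty$. If $0<b<\sqrt{a_k}$, splitting the integral at $y=2b+1$ shows that $\Phi_k\to0$. Thus $B_k(t)\sim\sqrt{a_kvt\log t}$, and Theorems 2 and 3 give the first assertion.

*Wealth.* Let $b_k(t)=S_k(t)/\sqrt{vt\log t}$. By Proposition 6, $\limsup b_k(t)\le\sqrt{a_k}$. By (7), $b_k(t)+b_l(t)\to(s_k+s_l)\Theta$ whenever $k$ and $l$ are in opposite camps. For the pair $(i,j)$ this limit is $\sqrt{a_i}+\sqrt{a_j}$, which forces $b_i(t)\to\sqrt{a_i}$ and $b_j(t)\to\sqrt{a_j}$. For any other optimist $k$, uniqueness gives
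$$b_k(t)\to(s_k+s_j)\Theta-\sqrt{a_j}<\sqrt{a_k},$$
and the other pessimists are treated in the same way. Denote the limit of $b_k(t)$ by $b_k$.

By part 2 of Proposition 5, there is a constant $K$ such that the range $y>K$ contributes $O(t^{-2})$ to $\int(1+y^2)\,dW_k^t$. On the range $y\le K$, (6) gives $f_k^t=t^{b_ky-y^2/2+o(1)}$ uniformly, and the initial mass is $t^{-a_k/2+o(1)}$. The exponent $b_ky-y^2/2$ stays below $a_k/2$ by a fixed margin if $k\notin\{i,j\}$. It also does so if $k\in\{i,j\}$ and $|y-\sqrt{a_k}|>\varepsilon$. All such traders therefore contribute $o(1)$ to $\sum_k\int(1+y^2)\,dW_k^t$. This proves part 2 and shows that $w_i^t+w_j^t\to1$.

Uniformly on $y\le K$, we have $u_k(z,q_t)=z(\sigma_k+o(1))$ and $-\partial_qu_k(z,q_t)=z(s_k+o(1))$. Dividing the market clearing equation by $\delta_t$ gives $\sqrt{a_i}\,w_i^t-\sqrt{a_j}\,w_j^t\to0$, which proves part 1. In the same way, almost surely,
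$$\frac{\gamma_t}{\delta_t}=\frac{a_iw_i^t+a_jw_j^t+o(1)}{s_i\sqrt{a_i}\,w_i^t+s_j\sqrt{a_j}\,w_j^t+o(1)}\longrightarrow\Theta. \tag{8}$$

*Fluctuations.* Put $\bar\gamma_t=\Theta\delta_t$ and $\xi_t=X_t-p^*$. Note that $\sum\bar\gamma_t=\infty$ and $\bar\gamma_t/\bar\gamma_{t+1}=1+o(\bar\gamma_t)$. Dividing by $\bar\gamma_{t+1}$ and iterating shows that, for $x_t\ge0$ and $\alpha,\beta>0$,
$$x_{t+1}\le(1-\alpha\bar\gamma_t)x_t+\beta\bar\gamma_t^2\ \text{ for all large }t\quad\Longrightarrow\quad\limsup x_t/\bar\gamma_t\le\beta/\alpha. \tag{9}$$
The same holds with the inequalities reversed and $\liminf$ in place of $\limsup$.

Let $Z_{t+1}=(1-\bar\gamma_t)Z_t+\bar\gamma_t\xi_{t+1}$, started from zero at a fixed large time. By (9) and its reverse, $\mathbb E[Z_t^2]\sim v\bar\gamma_t/2$. Since $\bar\gamma_l(1-\bar\gamma_{l+1})\le\bar\gamma_{l+1}$ for large $l$, the variable $Z_t$ is a weighted sum of the independent bounded variables $\xi_l$ with all weights at most $\bar\gamma_{t-1}=o(\sqrt{\bar\gamma_t})$. By Lindeberg's theorem, $Z_t/\sqrt{v\bar\gamma_t/2}$ is asymptotically standard normal.

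It remains to show that $D_t=e_t-Z_t$ is $o(\sqrt{\bar\gamma_t})$ in probability. By Proposition 2,
$$D_{t+1}=(1-\gamma_t)D_t+(\gamma_t-\bar\gamma_t)(\xi_{t+1}-Z_t)+r_{t+1},\qquad|r_{t+1}|\le C\rho_t^2.$$
Fix $\varepsilon\in(0,1/2)$ and a large $t_1$. Let $\tau$ be the first $t\ge t_1$ at which $|\gamma_t-\bar\gamma_t|>\varepsilon\bar\gamma_t$ or $\rho_t>2\zeta_t$. Here $\zeta_t=O(\bar\gamma_t)$ is deterministic. By (8) and Proposition 5, $\mathbb P(\tau<\infty)\to0$ as $t_1\to\infty$.

For $t\ge t_1$, on the event $\{\tau>t\}\in\mathcal F_t$, the conditional variance of $D_{t+1}$ is at most $2\varepsilon^2\bar\gamma_t^2+O(\bar\gamma_t^4)$. Its conditional mean is at most
$$(1-\bar\gamma_t/2)\,|D_t|+(\bar\gamma_t/2)\bigl(2\varepsilon|Z_t|+O(\bar\gamma_t)\bigr)$$
in absolute value. By convexity of the square, $x_t=\mathbb E[D_t^2\,\mathbf 1_{\{\tau\ge t\}}]$ satisfies
$$x_{t+1}\le(1-\bar\gamma_t/2)\,x_t+C\varepsilon^2\bar\gamma_t^2+O(\bar\gamma_t^3).$$
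By (9) and Chebyshev's inequality, for every $b>0$,
$$\limsup_{t\to\infty}\mathbb P\bigl(|D_t|>b\sqrt{\bar\gamma_t}\bigr)\le\mathbb P(\tau<\infty)+C\varepsilon^2/b^2.$$
Letting $t_1\to\infty$ and then $\varepsilon\to0$ proves part 3. □

## Fractional Kelly and CRRA Betting

We now specialize to the two families that Kets et al. simulated.

**Corollary 1.** *Suppose that all traders use fractional Kelly betting and that the types have distinct beliefs. Suppose also that, for a common $a>0$, the initial wealth of each type held at fractions at most $c$ is asymptotic to a positive multiple of $c^a$ as $c\to0$. Let $p_+$ and $p_-$ be the nearest beliefs above and below $p^*$. Let $d_\pm=|p_\pm-p^*|$, and let $\bar d=2d_+d_-/(d_++d_-)$ be their harmonic mean. Then, almost surely, the beliefs $p_+$ and $p_-$ each hold half of the wealth in the limit, $q_t\to p^*$, and*
$$R_t\sim\bar d\,\sqrt{a\,v\,t\log t}.$$
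*Moreover, $(t/\log t)^{1/4}(q_t-p^*)$ converges in distribution to $\mathcal N(0,\bar d\sqrt{av}/2)$. The same holds if all traders use CRRA betting, with $c=1/\eta$ and $d_\pm=v\,|\operatorname{logit}p_\pm-\operatorname{logit}p^*|$.*

*Proof.* For fractional Kelly betting,
$$s_i=\frac1{|p_i-p^*|}+\sigma_i\,\frac{1-2p^*}{v}.$$
For CRRA betting, $s_i=1/(v\,|\operatorname{logit}p_i-\operatorname{logit}p^*|)$. In both cases the nearest belief in each camp uniquely maximizes $s_i$, and $\bar s=1/d_++1/d_-$. Apply Theorem 5 with $\Theta=\bar d\sqrt a$. □

Uniformly distributed fractions have $a=1$. So does a countable crowd in which the $k$th holder of each belief has fraction $1/k$ and wealth proportional to $1/k^2$. The example in the introduction has $d_+=0.2$ and $d_-=0.3$, so $\bar d=v=0.24$.

Part 2 of Theorem 5 explains the equal split. On both sides, wealth concentrates among traders who hold about $\sqrt a\,\delta_t$ contracts per unit of wealth. The side with the worse belief is represented by proportionally more cautious traders. Since buyers and sellers hold the same number of contracts, they hold the same wealth. In the limit, $p^*$ is thus a wealth-weighted median of beliefs, and in general not their wealth-weighted mean.

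## Discussion

A market can generate the small bets that make it accurate. If arbitrarily cautious traders are present on both sides, mispricing transfers wealth to them, and their wealth in turn damps the price. The survival of an opinion then has little to do with the survival of those who hold it. By (6), the wealth of a trader with any fixed stake $z$ decays at the exponential rate $z^2\bar\psi_i(z)$, even when his opinion retains half of all wealth.

Theorem 1 shows that exact learning from wrong beliefs requires infinitely many traders. The bound $\mathbb E[R_t]\le C\Gamma(t)$, however, also applies to finite markets, with the same constant. An atom of mass $m$ at stake $z$ gives $B_i(t)\le zvt/2+z^{-1}\log(1/m)$. Suppose that each belief is held by $N\ge2$ traders with fractions $2^{-1},\dots,2^{-N}$, and that all traders start with equal wealth. Choosing $z$ of order $t^{-1/2}$ gives $\mathbb E[R_t]=O(\sqrt t\,\log N)$ for all $t\le4^N$. A small crowd with varied risk attitudes can therefore keep learning for a very long time.

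Several questions remain open. We have determined the order of $R_t$ for every crowd, but the exact constant only when the price converges to the truth. We have not described the limiting wealth when several pairs tie in Theorem 5. Finally, our argument uses the division of traders into buyers and sellers of a single contract, and we do not know what replaces the equal split when the event has three or more outcomes.
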